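# Mean curvature and the optimal convergence rate of geometric black-box attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The GeoDA attack approaches the minimal $\ell_2$ adversarial perturbation by alternating a line search with a batch of label queries. It is motivated by the small *mean* curvature of decision boundaries, but its convergence guarantee uses only their *largest* curvature. We determine how far its rate can be improved. Let $\kappa$ bound the curvature and let $H$ bound the absolute value of the sum of the principal curvatures, in units where the minimal perturbation has length one. Consider warm-started attacks in dimension $d$ with exact line searches and $n$ queries per iteration. The best worst-case asymptotic factor by which the error shrinks per iteration is of order

$$\min\Big\{\kappa^2,\ \frac{\kappa H}{\log n},\ \frac{H^2}{\log n}\Big\},$$

provided that $\kappa\le 1/2$, $d^4\le n\le 2^{d/3-2}$ and $\kappa,H\ge n^{-1/20}$. The lower bound also covers smaller batches and attacks that are given exact normals. For fixed $\kappa<1$ and $H\to0$, with $n$ superpolynomial in $d/H$ and subexponential in $d$, we find the constant as well: the optimal factor is $(1+o(1))H^2/(\pi(1-\kappa)^2\log n)$.

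## 1. Introduction

A decision-based attack sees only the top-1 label of a classifier and looks for the smallest perturbation that changes it [2, 3]. Rahmati, Moosavi-Dezfooli, Frossard and Dai [1] approached this problem through the geometry of the decision boundary. Each iteration of their attack, GeoDA, estimates a normal vector from one parallel batch of queries and then searches along it. They proved linear convergence when the curvature times the distance to the boundary is below one, and they optimized the batch sizes.

Their analysis leaves two questions open. The empirical premise of GeoDA is small mean curvature, which does not enter its convergence theorem. Can an attack turn this premise into a better rate? Also, once the normal is known accurately, a larger batch is of no use to GeoDA. Can another attack use large batches to save iterations?

We answer both questions by bounding the optimal rate $\lambda^*$ from above and below. Let $\kappa$ and $H$ bound the curvature and the mean curvature, and let $n$ be the batch size. Mean curvature here is the sum of the principal curvatures, not their average. Our contributions are the following.

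- **A lower bound for all attacks.** For $3\le n\le2^{d/3-2}$ and $\kappa,H\ge1/n$, we prove $\lambda^*\ge c\min\{\kappa^2,\kappa H/\log n,H^2/\log n\}$. This holds in a fixed dimension, for randomized attacks and infinitely many iterations. GeoDA with exact normals has rate $\kappa^2$. Its rate can therefore be improved by at most a constant factor when $H\ge\kappa\log n$.

- **A matching attack.** For $\kappa\le1/2$, $d^4\le n\le 2^{d/3-2}$ and $\kappa,H\ge n^{-1/20}$, the bound is attained up to a constant with one line search and one batch of labels per iteration. Small mean curvature thus helps once $H\ll\kappa\log n$, whereas GeoDA keeps the rate $\kappa^2$ even on a boundary with zero mean curvature.

- **The exact constant for small mean curvature.** If $\kappa<1$ is fixed, $H\to0$ and $\log(d/H)\ll\log n\ll d$, then $\lambda^*\sim H^2/(\pi(1-\kappa)^2\log n)$.

## 2. Related work

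Convergence guarantees are known for particular attacks, including HopSkipJump [3] and GeoDA [1]. Later attacks add a semicircular search in a plane [4] or momentum [5]. Lower bounds on the total number of queries are known for convex-inducing classifiers [7] and in terms of the entropy of the boundary [8]. For comparison oracles, Scheinberg and Xiong [9] show that estimating one normal to accuracy $\alpha$ takes $\Omega(d\log(1/\alpha))$ queries. They also bound the number of steps of span-based methods for convex preferences. These results do not bound the linear rate of a general batched attack.

Locally, our problem is smooth and strongly convex. The exact rate of deterministic sequential first-order methods for such problems is due to Drori and Taylor [10, 11], whose lower bound for $T$ steps uses dimension $2T+1$. The parallel lower bounds of [12, 13, 14] likewise need a dimension that grows with the number of rounds. We know of no earlier tight bound on the linear rate in terms of mean curvature and batch size.

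Several of our tools are borrowed. Reweighting one Gaussian sample to evaluate a smoothed gradient throughout a ball is due to Bubeck et al. [14] and was developed in [15]. We truncate the weights as Chatterjee and Diaconis do [16]. Hiding part of a function in a random cone resembles the wall construction of [14], and bump functions are standard in oracle lower bounds (see, e.g., [17]). The sharp constant uses the known fact that a high-dimensional Laplacian acts on partly radial functions like a heat operator [18].

## 3. Problem statement

The image is the origin of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

**Classifiers.** A classifier is described by its closed adversarial region $\mathcal A\not\ni0$. Let $x^*$ be a point of $\mathcal A$ nearest to the origin, and let $r=|x^*|$. For $0<\kappa<1$ and $H,\epsilon>0$, the class $\mathcal C(\kappa,H,\epsilon)$ is defined by three conditions.

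1. Every boundary point is touched by two open balls of radius $1/\kappa$, one inside $\mathcal A$ and one outside.
2. The sum of the principal curvatures lies in $[-H,H]$ almost everywhere.
3. The point $x^*$ is within $\epsilon$ of $(0,\dots,0,1)$.

Condition 1 makes the boundary a $C^{1,1}$ hypersurface with a $\kappa$-Lipschitz unit normal $\nu$ [19], so principal curvatures exist almost everywhere. Condition 3 provides a warm start and fixes the unit of length. Our $\kappa$ thus plays the role of $\kappa r$ in [1].

**Attacks.** In each iteration, a *label attack* fixes at most $n$ lines. It finds the first adversarial point along a ray in the first line, and then asks in parallel for one label on each of the other lines. GeoDA has this form, since its queries lie on translates of its search line.

Our lower bounds hold for the stronger *section attacks*. In each iteration, such an attack fixes at most $n$ affine subspaces of dimension at most three. It receives all labels on them and the normals at all boundary points in them.

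Attacks may be randomized, know all parameters, and have unlimited memory and computation.

**Rate.** After iteration $T$ the attack outputs a point $x_T$. Its error is $E_T=|x_T|-r$ if $x_T\in\mathcal A$, and $E_T=\infty$ otherwise. We define $\lambda^*=\lambda^*(\kappa,H,n,d)$ as the infimum of the numbers $\lambda$ for which, for some $\epsilon>0$, some label attack satisfies

$$\limsup_{T\to\infty}E_T^{1/T}\le\lambda$$

almost surely on every classifier in $\mathcal C(\kappa,H,\epsilon)$.

**The rate of GeoDA.** With exact normals, GeoDA has $x_{t+1}/|x_{t+1}|=\nu(x_t)$. Let $a_t$ be the distance between the unit vectors $x_t/|x_t|$ and $\nu(x^*)=x^*/r$. The adversarial ball at $x^*$ gives $E_t=O(a_t^2)$. Hence $a_{t+1}\le\kappa|x_t-x^*|\le\kappa ra_t+O(a_t^2)$, and the local rate is at most $(\kappa r)^2$.

Equality can hold with zero mean curvature. Take a catenoid of waist radius $R=1/\kappa$, times $\mathbb R^{d-3}$. Put the image inside the waist circle at distance $r$ from it, and start on that circle. The polar angles $\vartheta_t$ of the iterates satisfy

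$$R\sin\vartheta_{t+1}=|x_{t+1}|\sin\vartheta_t,\qquad |x_t|^2=r^2+2R(R-r)(1-\cos\vartheta_t).$$

Thus $E_{t+1}/E_t\to(\kappa r)^2$. (Appendix B of [1] obtains a smaller value for the circle, because its law of cosines has $R+r$ where the side has length $R-r$.)

**Local coordinates.** Write points as $(y,z)\in\mathbb R^{d-1}\times\mathbb R$. Call a $C^{1,1}$ function $\psi$ *$(\kappa,H)$-admissible* if $\|\nabla^2\psi\|\le\kappa$ and $|\Delta\psi|\le H$ almost everywhere on the whole space. Put

$$\phi(y)=\tfrac12|y|^2+\psi(y).$$

The eigenvalues of $\nabla^2\phi$ lie in $[1-\kappa,1+\kappa]$. The point $(y,\sqrt{1+2\psi(y)})$ has squared norm $1+2\phi(y)$.

**Lemma 1.**

*(a) Let $\kappa<\kappa'<1$ and $H<H'$. There is $\delta_0>0$, depending only on these numbers and $d$, such that every classifier in $\mathcal C(\kappa,H,\epsilon)$ with $\epsilon<\delta_0$ has a $(\kappa',H')$-admissible $\psi$ with the following properties. For $|y|\le\delta_0$, a search on the vertical line through $y$ returns the boundary point $(y,\sqrt{1+2\psi(y)})$. One label on that line compares $\phi(y)$ with any chosen threshold. Finally, $x^*$ is the boundary point above the minimizer of $\phi$.*

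*(b) Let $\psi$ be $(\kappa',H')$-admissible with $\kappa'<\kappa$ and $H'<H$, and suppose $|\psi|,|\nabla\psi|\le M$. Then the region $\{z\ge\sqrt{1+2\delta^2\psi(y/\delta)}\}$ belongs to $\mathcal C(\kappa,H,\epsilon)$ for some $\delta>0$ depending only on $\kappa,\kappa',H,H',M,d,\epsilon$.*

*Proof.* See Appendix A.

## 4. The estimator

In this section $\psi$ is $(\kappa,H)$-admissible, and $\phi(y)$ is known at one point $y$ from a line search.

**The gradient at one point.** Suppose $|\nabla\phi(y)|\le\rho$, and let $0<\alpha\le1$ and $h=\alpha\rho/\sqrt d$. The difference quotient with step $h/2$ in a coordinate direction is within $h/2$ of the partial derivative. Compare each quotient with a grid of spacing $h$ covering $[-\rho,\rho]$. This locates each partial derivative to within $h$, so

$$4d^{3/2}/\alpha\ \text{ parallel labels determine }\nabla\phi(y)\text{ to within }\alpha\rho.\tag{1}$$

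**Smoothing.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^{d-1}$, and put $\phi_\sigma(y)=\mathbb E\,\phi(y+\sigma\xi)$. Define $\psi_\sigma$ in the same way. Mean curvature controls the effect of this smoothing, with no dependence on $d$.

**Lemma 2.** *We have $|\nabla\phi_\sigma-\nabla\phi|\le B\sigma$ everywhere, where*

$$B=\min\big\{\sqrt{2/\pi}\,H,\ \sqrt{2\kappa H}\big\}.$$

**The gradient at many points.** One batch gives estimates of $\nabla\phi_\sigma$ up to a distance of almost $\sigma\sqrt{2\log n}$ from its centre. Fix $\eta\in(0,1)$ and set

$$\ell=(1-\eta)\sqrt{2\log n},\qquad \ell'=\eta\sqrt{2\log n},\qquad W(\xi)=\ell|\xi|+|\xi|^2.$$

For $i=1,\dots,k$, independently draw a standard Gaussian $\xi_i$ and a uniform $U_i\in[-1,1]$. One label reveals whether $\phi(y+\sigma\xi_i)-\phi(y)>\sigma^2U_iW(\xi_i)$. Set $s_i=1$ if so and $s_i=-1$ if not. For $|a|\le\ell$, define

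$$\hat g(a)=\frac\sigma k\sum_{i=1}^k s_iW(\xi_i)(\xi_i-a)\,e^{\langle a,\xi_i\rangle-|a|^2/2}\,\mathbf 1\{\langle a,\xi_i-a\rangle\le\ell\ell'\}.\tag{2}$$

This is a reweighted form of GeoDA's signed average. The queries do not depend on $a$.

**Lemma 3.** *If $\ell^2\le d$, $k\le n$ and $|\nabla\phi(y)|\le\ell\sigma$, then for each $|a|\le\ell$,*

$$\mathbb E\,|\hat g(a)-\nabla\phi_\sigma(y+\sigma a)|^2\le C\sigma^2d^3n^{1-\eta^2}/k.$$

*Proof.* Lemmas 2 and 3 are proved in Appendix B.

## 5. The optimal convergence rate

Put

$$\Lambda=\min\Big\{\kappa^2,\ \frac{\kappa H}{\log n},\ \frac{H^2}{\log n}\Big\}.$$

**Theorem 1.** *Let $3\le n\le2^{d/3-2}$.*

*(a) If $1/n\le\kappa<1$ and $H\ge1/n$, then $\lambda^*\ge c\Lambda$. More strongly, for every $\epsilon>0$ and every section attack, there is a classifier in $\mathcal C(\kappa,H,\epsilon)$ on which $\liminf E_T^{1/T}\ge c\Lambda$ almost surely.*

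*(b) If $n\ge d^4$, $n^{-1/20}\le\kappa\le1/2$ and $H\ge n^{-1/20}$, then $\lambda^*\le C\Lambda$.*

**Theorem 2.** *Fix $\kappa\in(0,1)$. Let $d\to\infty$ and $H\to0$, with $\log(d/H)=o(\log n)$ and $\log n=o(d)$. Then*

$$\lambda^*=(1+o(1))\,\frac{H^2}{\pi(1-\kappa)^2\log n}.$$

*The lower bound also holds for section attacks.*

*Proof.* Appendices E and F derive the theorems from the two propositions below.

The boundaries in Theorem 1(a) are flat in all but $O(\log n)$ directions. Flatness in most directions, which has been observed in deep networks [6], therefore does not remove the obstruction. Also, for fixed $\kappa$ and $H$ in the range of part (b), we have $\log(1/\lambda^*)=\log\log n+O(1)$. The number of correct digits gained per iteration grows only doubly logarithmically with the batch size.

### 5.1 The attack

The attack takes many gradient steps on $\phi_\sigma$ using the labels of a single iteration. For a large absolute constant $C_0$, set

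$$p=\frac{C_0}{1-\kappa}\Big(\frac{d^3\log n}{B^2n^{\eta^2}}\Big)^{1/4},\qquad \theta=\frac{(1+4p)B}{(1-\kappa)\ell-B},\qquad \sigma(\rho)=\frac{\rho}{(1-\kappa)\ell-B}.$$

Let $q=\lceil(\log n)/(1-\kappa)\rceil$ and $k=\lfloor n/(2q)\rfloor$.

> **Algorithm 1**
>
> *Subroutine* Propose$(y,\rho)$, which takes one iteration:
>
> 1. Put $\sigma=\sigma(\rho)$. Do a line search at $y$, and query $q$ independent groups of $k$ labels. These define estimators $\hat g_1,\dots,\hat g_q$ by (2).
> 2. Put $w_0=y$. For $i=1,\dots,q$, let $w_i$ be the projection of $w_{i-1}-\hat g_i((w_{i-1}-y)/\sigma)$ onto $\{w:|w-y|\le\ell\sigma\}$. Return $w_q$.
>
> *Main loop.* Start with $(y,\rho)=(0,2\epsilon)$ and $w=$ Propose$(y,\rho)$. Repeat:
>
> 1. In one iteration, measure $\nabla\phi(w)$ to within $pB\sigma(\rho)$ using (1), and compute $w'=$ Propose$(w,\theta\rho)$.
> 2. If the measured norm is at most $(1+3p)B\sigma(\rho)$, accept and set $(y,\rho,w)\leftarrow(w,\theta\rho,w')$.
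> 3. Otherwise, spend one more iteration on $w\leftarrow$ Propose$(y,\rho)$.
>
> The output at any time is the boundary point above $y$.

**Proposition 1.** *If $2\log n\le d$, $B<(1-\kappa)\ell/4$ and $p<1/10$, then $\lambda^*\le\theta^{2-8p}$.*

*Proof.* See Appendix C.

### 5.2 The hard boundaries

We use an infinite chain of nested bumps. Each bump moves the nearest boundary point in a new random direction. The next bump is supported in a set that a batch is unlikely to meet before this direction is known. Each bump is affine on the supports of the later ones, so curvature does not accumulate.

Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^{d-1}$.

**Proposition 2.** *Let $5\le m\le d-1$, $0<\beta\le1/4\le\omega<1$ and $\mu>0$, and suppose $p_0:=nm\omega^{m-4}\le1/4$. For unit vectors $u,u'\in\mathbb R^m$, let $K(u)\subset\mathbb R^m$ be a convex body containing $0$, and let $G_{u,u'}$ be a function on $\mathbb R^m$. Both depend measurably on the vectors. Let $\psi_0$ be a compactly supported function on $\mathbb R^{d-1}$. Assume the following.*

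*(i) Every $v\in K(u)$ satisfies $\operatorname{dist}(u,\operatorname{span}(u+v))\le\omega$ and $\beta|v|\le\omega^2$.*

*(ii) $G_{u,u'}$ vanishes outside $K(u)$ and has gradient $-\mu\beta u'$ on $\beta(u'+K(u'))$.*

*(iii) $\nabla\psi_0(y)=(\mu-1)y$ on the unit ball of $\mathbb R^m$.*

*(iv) $\psi_0$ is $(\kappa_0,H_0)$-admissible and every $G_{u,u'}$ is $(\kappa_1,H_1)$-admissible, where $\kappa_0+\kappa_1<\kappa$ and $H_0+H_1<H$.*

*Then for every $\epsilon>0$ and every section attack, there is a classifier in $\mathcal C(\kappa,H,\epsilon)$ on which $\liminf E_T^{1/T}\ge\beta^{2+22p_0}$ almost surely.*

*Proof.* See Appendix D.

## 6. Conclusion

In the range of Theorem 1, the rate $\kappa^2$ of GeoDA is optimal up to a constant exactly when $H$ is at least of order $\kappa\log n$. Below this threshold, mean curvature governs the optimal rate, and a batch of size $n$ is worth a factor $\log n$.

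These results are local, asymptotic and worst-case, and they concern only the $\ell_2$ norm. The hard boundaries are $C^{1,1}$, which is the regularity that the ball condition provides. Algorithm 1 serves to show tightness, and its batches are too large for image classifiers. We have not determined the rate for batches close to linear in $d$ when $H\ll\kappa\log n$, nor the exact constant outside the regime of Theorem 2.

## Appendix

### A. Proof of Lemma 1

The principal curvatures of a graph $z=f(y)$ are the eigenvalues of

$$(1+|\nabla f|^2)^{-1/2}\,S\,\nabla^2f\,S,\qquad S=(\mathrm{Id}+\nabla f\nabla f^\top)^{-1/2}.\tag{3}$$

We also need a cutoff. Let $g$ be $C^{1,1}$ on $\{|y|\le R\}$, with $g(0)=0$, $\nabla g(0)=0$ and $\|\nabla^2g\|\le1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $M\ge1$, put $\chi_M(y)=\chi(M^{-1}\log(R/|y|))$.

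The function $\chi_Mg$ extends by zero to the whole space and equals $g$ for $|y|\le Re^{-M}$. Since $|\nabla\chi_M|\le C/(M|y|)$ and $\|\nabla^2\chi_M\|\le C/(M|y|^2)$,

$$\|\nabla^2(\chi_Mg)-\chi_M\nabla^2g\|\le C/M.\tag{4}$$

**(a)** Let $\epsilon\le\delta\le1/100$ and $|y|\le\delta$. Consider the segment $\{y\}\times[1-10\delta,1+10\delta]$. Its lower end lies in the clean ball at $x^*$, and its upper end lies in the adversarial ball. At each boundary point of the segment, $\nu$ is within $14\delta$ of the upward direction. Every crossing therefore goes from clean to adversarial, so there is exactly one. Call its height $f(y)$.

We have $|f-1|,|\nabla f|\le C\delta$. The function $\psi=(f^2-1)/2$ has Hessian $f\nabla^2f+\nabla f\nabla f^\top$. By (3), $\|\nabla^2\psi\|\le\kappa+C\delta$ and $|\Delta\psi|\le H+Cd\delta$.

Subtract the tangent affine function at $0$, apply (4) with $R=\delta$, and add the affine function back. For $\delta$ small and $M$ large, the result is $(\kappa',H')$-admissible and is unchanged for $|y|\le\delta_0:=\delta e^{-M}$.

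A threshold for $\phi(y)$ is a threshold for $f(y)$. It is decided by one label if it lies within the segment, and needs no query otherwise. The horizontal part of $x^*$ minimizes $\phi$ locally, and hence globally by convexity.

**(b)** Put $f(y)=\sqrt{1+2\delta^2\psi(y/\delta)}$. As $\delta\to0$, we have $f\to1$, $\nabla f\to0$ and $\nabla^2f(y)-(\nabla^2\psi)(y/\delta)\to0$, uniformly in $y$ and $\psi$. For small $\delta$, (3) gives condition 2, and $\|\nabla^2f\|\le\kappa$.

Taylor's formula then gives $|\langle\nu(b),b'-b\rangle|\le\frac\kappa2|b'-b|^2$ for all boundary points $b,b'$. So the boundary avoids both open tangent balls at $b$, which is condition 1. The minimizer $y^*$ of $\phi$ satisfies $|y^*|=|\nabla\psi(y^*)|\le M$, and $x^*$ lies above $\delta y^*$. This gives condition 3. ∎

### B. Proofs of Lemmas 2 and 3

**Lemma 2.** Let $e=\psi_\sigma-\psi$, so that $\nabla e=\nabla\phi_\sigma-\nabla\phi$. The heat equation gives

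$$e(y)=\frac12\int_0^{\sigma^2}\mathbb E\,\Delta\psi(y+\sqrt t\,\xi)\,dt.$$

Differentiating the Gaussian kernel in a unit direction $u$, we get

$$|\partial_ue(y)|=\frac12\Big|\int_0^{\sigma^2}t^{-1/2}\,\mathbb E\big[\langle u,\xi\rangle\Delta\psi(y+\sqrt t\,\xi)\big]dt\Big|\le\sqrt{2/\pi}\,H\sigma.$$

Also $|e|\le H\sigma^2/2$ and $\|\nabla^2e\|\le2\kappa$. A central difference with step $h$ gives $|\partial_ue|\le H\sigma^2/(2h)+\kappa h$. The minimum over $h$ is $\sqrt{2\kappa H}\,\sigma$. ∎

**Lemma 3.** Put $X(\xi)=(\phi(y+\sigma\xi)-\phi(y))/\sigma^2$. Taylor's formula gives $|X|\le W$, so $\mathbb E[s_iW(\xi_i)\mid\xi_i]=X(\xi_i)$. The exponential weight in (2) shifts the Gaussian by $a$. Hence

$$\mathbb E\,\hat g(a)=\sigma\,\mathbb E\big[X(\xi+a)\,\xi\,\mathbf 1\{\langle a,\xi\rangle\le\ell\ell'\}\big].$$

Without the indicator, this equals $\nabla\phi_\sigma(y+\sigma a)$, by Gaussian integration by parts.

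Since $|a|\le\ell\le\sqrt d$, we have $\mathbb E[W(\xi+a)^2|\xi|^2]\le Cd^3$. The omitted event has probability at most $e^{-\ell'^2/2}=n^{-\eta^2}$. By Cauchy–Schwarz, the squared bias is at most $C\sigma^2d^3n^{-\eta^2}$.

Where the indicator in (2) is one, the weight is at most $e^{\ell\ell'+\ell^2/2}=n^{1-\eta^2}$. In the second moment of a summand, bound one copy of the weight by this number and use the other to shift the Gaussian. The variance of $\hat g(a)$ is then at most $C\sigma^2d^3n^{1-\eta^2}/k$. Since $k\le n$, the claim follows. ∎

### C. Proof of Proposition 1

By Lemma 1(a), the algorithm can be run with parameters $\kappa',H'$ arbitrarily close to $\kappa,H$. The hypotheses are open and the conclusion is continuous in these parameters. We may therefore assume that $\psi$ is $(\kappa,H)$-admissible and can be queried on $|y|\le\delta_0$.

The hypotheses give $\theta<1/2$. Since $B^2\le2\log n$, they also give $(2n)^{1/4}\ge10C_0/(1-\kappa)$. For large $C_0$, it follows that $n\ge2q$ and $n/k\le4q$.

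**Invariant.** We claim that $|\nabla\phi(y)|\le\rho$ throughout. This holds initially, since $|\nabla\phi(0)|\le2\epsilon$. Write $\sigma=\sigma(\rho)$. Any proposal $w$ satisfies $|\nabla\phi(w)|\le\rho+2\ell\sigma\le3\ell\sigma$. By (1), the measurement costs at most

$$\frac{12d^{3/2}\ell}{pB}\le\frac{12d^{3/2}\ell}{p^2B}\le\frac{17\sqrt n}{C_0^2}\le\frac n4$$

labels, so the iteration fits within the batch. An accepted $w$ has $|\nabla\phi(w)|\le(1+4p)B\sigma=\theta\rho$, which proves the claim.

All centres and all values of $\sigma$ are at most a fixed multiple of $\epsilon$ in size. Choose $\epsilon$ so small that all line searches and gradient measurements stay in $|y|\le\delta_0$, and each Gaussian batch leaves this ball with probability at most $p$. We analyse an ideal batch that can query $\phi$ everywhere, and count leaving the ball as a failure.

**Acceptance probability.** The map $w\mapsto w-\nabla\phi_\sigma(w)=-\nabla\psi_\sigma(w)$ is a $\kappa$-contraction. By Lemma 2, its fixed point $y_\sigma$ satisfies

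$$|y_\sigma-y|\le\frac{\rho+B\sigma}{1-\kappa}=\ell\sigma.$$

The projection therefore does not increase the distance to $y_\sigma$. Each $\hat g_i$ is independent of $w_{i-1}$, so Lemma 3 gives

$$\mathbb E|w_i-y_\sigma|\le\kappa\,\mathbb E|w_{i-1}-y_\sigma|+C\sigma\big(d^3n^{-\eta^2}q\big)^{1/2}.$$

Since $\kappa^q\le1/n$, for large $C_0$ we obtain

$$\mathbb E|w_q-y_\sigma|\le\frac{\ell\sigma}{n}+\frac{C\sigma\,(d^3n^{-\eta^2}\log n)^{1/2}}{(1-\kappa)^{3/2}}\le p^2B\sigma.$$

By Markov's inequality, $|w_q-y_\sigma|\le pB\sigma$ with probability at least $1-p$. In that case Lemma 2 gives $|\nabla\phi(w_q)|\le(1+2p)B\sigma$, and the proposal is accepted. Given all randomness before its batch, each tested proposal is thus rejected with probability at most $2p$.

**Rate.** By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely there are at most $2pT+o(T)$ rejections in $T$ iterations. Each wastes two iterations, so there are at least $(1-4p)T-o(T)$ acceptances. Each acceptance multiplies $\rho$ by $\theta$. Strong convexity gives $|x_T|^2-r^2\le\rho^2/(1-\kappa)$, and the proposition follows. ∎

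### D. Proof of Proposition 2

**Construction.** Fix a unit vector $u_0$, and draw $u_1,u_2,\dots$ independently and uniformly from the unit sphere of $\mathbb R^m$. For $j\ge0$, put

$$c_j=\sum_{i=1}^j\beta^iu_i,\qquad K_j=c_j+\beta^jK(u_j),\qquad D_{j+1}(y)=\beta^{2j}G_{u_j,u_{j+1}}\Big(\frac{y'-c_j}{\beta^j}\Big),$$

where $y'$ is the projection of $y$ onto $\mathbb R^m$. Let $\psi=\psi_0+\sum_{j\ge1}D_j$. The functions $G_{u,u'}$ have uniformly bounded supports and Hessians. The series therefore converges in $C^1$, with bounds independent of the $u_j$.

The gradient in (ii) is nonzero, so $\beta(u'+K(u'))\subset K(u)$. Hence the sets $K_j$ are nested, and all contain $c_\infty=\lim c_j$. The Hessian of $D_{j+1}$ vanishes almost everywhere outside $\{y'\in K_j\setminus K_{j+1}\}$, and these sets are disjoint. Thus $\psi$ is $(\kappa_0+\kappa_1,H_0+H_1)$-admissible.

Lemma 1(b) turns $\psi$ into a classifier in $\mathcal C(\kappa,H,\epsilon)$, with a scale $\delta$ that does not depend on the $u_j$. By (ii) and (iii),

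$$\nabla\phi(c_\infty)=c_\infty+(\mu-1)c_\infty-\mu\sum_{j\ge1}\beta^ju_j=0.$$

So $c_\infty$ minimizes $\phi$. Divide all queried subspaces and outputs by $\delta$ and project them onto $\mathbb R^m$. We call the resulting affine subspaces *flats*, and denote the resulting outputs by $y_T$. Strong convexity shows that every adversarial output satisfies

$$|x_T|^2-r^2\ge(1-\kappa)\delta^2|y_T-c_\infty|^2.\tag{5}$$

**One flat.** Let $V\subset\mathbb R^m$ be a linear subspace of dimension four, and let $u$ be uniform on the sphere. Then $\operatorname{dist}(u,V)^2$ has the Beta$(b,2)$ law with $b=(m-4)/2$, whose distribution function is $x^b(1+b(1-x))$. So whenever $\dim V\le4$,

$$\mathbb P(\operatorname{dist}(u,V)\le a)\le ma^{m-4}.\tag{6}$$

Let $\Pi$ be a flat determined by $u_1,\dots,u_i$. We claim that for $s\ge1$,

$$\mathbb P(\Pi\cap K_{i+s}\ne\emptyset\mid u_1,\dots,u_i)\le m\omega^{s(m-4)}.\tag{7}$$

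For $s=1$, take $V=\operatorname{span}(\Pi-c_i)$. A point of $\Pi\cap K_{i+1}$ gives $u_{i+1}+v\in V$ for some $v\in K(u_{i+1})$. Then $\operatorname{dist}(u_{i+1},V)\le\omega$ by (i).

For $s\ge2$, condition also on $u_{i+2},\dots,u_{i+s}$. Take $V=\operatorname{span}(\Pi-c_{i+s}+\beta^{i+1}u_{i+1})$, which does not depend on $u_{i+1}$. A point of $\Pi\cap K_{i+s}$ gives $u_{i+1}+\beta^{s-1}v\in V$ for some $v\in K(u_{i+s})$. Then $\operatorname{dist}(u_{i+1},V)\le\omega^s$, by (i) and $\beta\le\omega$. In both cases (7) follows from (6).

The same argument, conditioning on all vectors other than $u_{i+1}$, applies to a point $y$ determined by $u_1,\dots,u_i$. For $0<a\le1$ it gives

$$\mathbb P(|y-c_\infty|\le a\beta^{i+1}\mid u_1,\dots,u_i)\le ma.\tag{8}$$

**All iterations.** In an infinite run the attack may sometimes skip levels of the chain, so we count the skips. Fix its random bits. Put $J_0=0$, and let $J_t$ be the least $j>J_{t-1}$ such that no flat of iteration $t$ meets $K_j$. The answers in iteration $t$, including normals, are those given by $\psi_0+D_1+\dots+D_{J_t}$.

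Fix integers $s_1,\dots,s_T\ge0$, and put $j_t=t+s_1+\dots+s_t$. Consider a simulated run in which iteration $t$ is answered using $\psi_0+D_1+\dots+D_{j_t}$. (Extend the attack arbitrarily to inconsistent histories.) Its flats in iteration $t$ depend only on $u_1,\dots,u_{j_{t-1}}$.

If $J_t=j_t$ for all $t\le T$, the real and simulated runs agree. Moreover, for each $t$ with $s_t\ge1$, some simulated flat of iteration $t$ then meets $K_{j_{t-1}+s_t}$. This last event depends only on $u_1,\dots,u_{j_t}$. By (7), its probability given $u_1,\dots,u_{j_{t-1}}$ is at most $nm\omega^{s_t(m-4)}\le p_0^{s_t}$. Successive conditioning gives

$$\mathbb P(J_1=j_1,\dots,J_T=j_T)\le p_0^{s_1+\dots+s_T}.\tag{9}$$

There are countably many simulated runs, so (7) also shows by induction that each $J_t$ is almost surely finite.

The simulated output depends only on $u_1,\dots,u_{j_T}$. By (8), adding the requirement $|y_T-c_\infty|\le a\beta^{j_T+1}$ multiplies the bound (9) by $ma$. Sum over $s_1,\dots,s_T$ and take $a=e^{-3p_0T}$. We obtain

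$$\mathbb E\,2^{J_T-T}\le(1-2p_0)^{-T}\le e^{4p_0T}$$

and

$$\mathbb P\big(|y_T-c_\infty|\le e^{-3p_0T}\beta^{J_T+1}\big)\le m(1-p_0)^{-T}e^{-3p_0T}\le me^{-p_0T}.$$

Since $8\log2>5$, the first bound gives $\mathbb P(J_T\ge(1+8p_0)T)\le e^{-p_0T}$. By the Borel–Cantelli lemma and (5), almost surely

$$\liminf E_T^{1/T}\ge e^{-6p_0}\beta^{2+16p_0}\ge\beta^{2+22p_0}.$$

By Fubini's theorem, there is a single sequence $(u_j)$ for which this holds almost surely over the attack's random bits. ∎

### E. Proof of Theorem 1

**Lower bound.** In Proposition 2, take

$$m=4+\lceil3\log_2n\rceil,\qquad\omega=\tfrac14,\qquad K(u)=\{|v|\le\tfrac14\},\qquad\mu=1,\qquad\psi_0=0.$$

Then $m\le d-1$, and $p_0\le n^{-2}$ because $m\le2^{m-4}$. For a small absolute constant $c_*\le1/10$, put

$$A=\min(\kappa,H),\qquad a=\min(\kappa,H/m),\qquad b=\sqrt{a/A}\le1,\qquad\beta=c_*\sqrt{aA}.$$

Fix a smooth compactly supported $h$ with $h(x)=x$ on $[-1,1]$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,1/64]$ and to $0$ on $[1/16,\infty)$. Define

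$$G_{u,u'}(v)=-\beta b\,h(\langle u',v\rangle/b)\,\chi(|v|^2).$$

Conditions (i) and (iii) are immediate. On $\beta(u'+K(u'))$ we have $|v|\le5\beta/4\le b/8$. There $G_{u,u'}(v)=-\beta\langle u',v\rangle$, which gives (ii). The Hessian is

$$-\beta\Big[b^{-1}h''\chi\,u'u'^\top+2h'\chi'(u'v^\top+vu'^\top)+4bh\chi''\,vv^\top+2bh\chi'\,\mathrm{Id}\Big].$$

Its norm is at most $C\beta/b=Cc_*A$. Its trace is at most $C\beta(1/b+mb)=Cc_*(A+ma)\le2Cc_*H$ in absolute value. So (iv) holds for small $c_*$.

Finally, $m\le C\log n$ gives $\beta^2\ge c\Lambda\ge cn^{-3}$. Hence $\beta^{22p_0}\ge c$, and Proposition 2 proves (a).

**Upper bound.** We always have $\lambda^*\le1$, and here $\Lambda\ge n^{-1/10}/\log n$. We may therefore assume that $n$ exceeds any given absolute constant. We use two attacks.

First apply Lemma 1(a) with $\kappa'=5\kappa/4$. Given $|\nabla\phi(y)|\le\rho$, use (1) with $\alpha=\kappa/4$ to get an estimate $\hat g$ of the gradient. This takes fewer than $n$ labels. The identity

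$$\nabla\phi(y-\nabla\phi(y))=\nabla\psi(y-\nabla\phi(y))-\nabla\psi(y)$$

gives $|\nabla\phi(y-\hat g)|\le(\kappa'+2\alpha)\rho=\frac74\kappa\rho$. Iterating shows that $\lambda^*\le4\kappa^2$.

Second, we show that $\lambda^*\le CB^2/\log n$. Take $\eta=0.98$. If $B\ge(1-\kappa)\ell/4$, the bound follows from $\lambda^*\le1$. Otherwise, $d^3\le n^{3/4}$ and $B\ge n^{-1/20}/2$ give

$$p\le C(n^{-0.11}\log n)^{1/4}\le Cn^{-1/40},$$

so Proposition 1 applies. We have $B/\ell\le\theta\le4B/\ell$, and hence $\theta^{-8p}\le C$. Therefore $\lambda^*\le C\theta^2\le CB^2/\log n$.

Since $B^2\le2\min(H^2,\kappa H)$, the two bounds together prove (b). ∎

### F. Proof of Theorem 2

Fix $\eta\in(0,1/10)$. Constants in $O(\cdot)$ may depend on $\eta$ and $\kappa$. "Eventually" refers to the limit in the theorem.

**Upper bound.** Eventually $B=\sqrt{2/\pi}\,H$. We have $p=n^{-\eta^2/4+o(1)}$, so Proposition 1 applies. Also $\log(1/\theta)=o(\log n)$, so $\theta^{-8p}\to1$. Hence

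$$\lambda^*\le(1+o(1))\frac{B^2}{(1-\kappa)^2\ell^2}=\frac{(1+o(1))H^2}{\pi(1-\eta)^2(1-\kappa)^2\log n}.$$

Letting $\eta\to0$ gives the upper bound. For the lower bound we build a bump that nearly attains equality in Lemma 2.

**The profile.** We construct a smooth function $\Psi(x,s)$ on $\mathbb R\times[0,\infty)$, depending only on $\eta$ and bounded together with its derivatives, such that:

- $\Psi=0$ for $s\ge1$;
- $|\Psi_{xx}+2\Psi_s|\le1$;
- $\Psi(x,s)=\gamma x$ near $(0,0)$, for some $\gamma\ge\sqrt{2/\pi}-\eta$.

Let $g(x,s)$ be smooth, odd in $x$ and compactly supported in $\mathbb R\times(0,1)$, with $|g|\le1$. For a standard normal variable $Z$, put

$$\Psi^0(x,s)=\frac12\int_0^\infty\mathbb E\,g(x+\sqrt t\,Z,s+t)\,dt.$$

Then $\Psi^0=0$ for $s\ge1$, and $\Psi^0_{xx}+2\Psi^0_s=-g$. Its slope at the origin is

$$\gamma_0=\frac12\int_0^1t^{-1/2}\,\mathbb E[Z\,g(\sqrt t\,Z,t)]\,dt.$$

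This tends to $\mathbb E|Z|=\sqrt{2/\pi}$ as $g$ tends pointwise to $\operatorname{sign}(x)$ on $\mathbb R\times(0,1)$. Fix $g$ with $\gamma_0\ge\sqrt{2/\pi}-\eta/2$.

The remainder $e=\Psi^0-\gamma_0x$ is smooth and odd in $x$. On the box $|x|\le\delta$, $0\le s\le\delta^2$, it therefore satisfies $e=O(\delta^3)$, $e_x=O(\delta^2)$ and $e_{xx},e_s=O(\delta)$. Let $\zeta$ be a smooth function supported in $[-1,1]^2$ and equal to one near the origin. Subtracting $\zeta(x/\delta,s/\delta^2)\,e$ from $\Psi^0$ makes it linear near the origin and changes $\Psi^0_{xx}+2\Psi^0_s$ by $O(\delta)$. For small $\delta$, division by $1+O(\delta)$ gives $\Psi$.

**The support.** Put

$$R=\frac1\eta,\qquad\tau=\frac{1-\eta}{1+R},\qquad\omega=\sqrt{1-\tau^2},\qquad m=4+\Big\lceil\frac{2(1+\eta)\log n}{\tau^2}\Big\rceil,$$

$$\sigma=\frac R{\sqrt m},\qquad\mu=1-(1-\eta)\kappa,\qquad\beta=\frac{(1-\eta)H\gamma\sigma}{\mu}.$$

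Then $p_0\le mn^{-\eta}\to0$, and eventually $2m\le d-1$. Moreover,

$$\sigma^2=(1+o(1))\frac{(1-\eta)^2}{2(1+\eta)^3\log n}.\tag{10}$$

Take $K(u)=\{v:|v|\le R,\ |\langle u,v\rangle|\le\eta\}$. For $v\in K(u)$, we have $\langle u,u+v\rangle\ge1-\eta$ and $|u+v|\le1+R$. So $\operatorname{dist}(u,\operatorname{span}(u+v))\le\omega$. Since $\beta\to0$, condition (i) of Proposition 2 holds eventually.

**The bump.** Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to one near zero. Define

$$F(v)=\sigma^2\,\Psi\Big(\frac{\langle u',v\rangle}\sigma,\frac{|v|^2}{R^2}\Big),\qquad G_{u,u'}(v)=-(1-\eta)H\,\chi\Big(\frac{\langle u,v\rangle}\eta\Big)F(v).$$

The function $G_{u,u'}$ vanishes outside $K(u)$. On $\beta(u'+K(u'))$ we have $|v|=O(H\sigma)$, so the arguments of $\Psi$ and $\chi$ tend to zero. Eventually $G_{u,u'}(v)=-\mu\beta\langle u',v\rangle$ on this set, which is (ii).

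Using $\sigma^2/R^2=1/m$, we compute

$$\nabla^2F=\Psi_{xx}\,u'u'^\top+\frac2m\Psi_s\,\mathrm{Id}+\frac{2\sigma}{R^2}\Psi_{xs}(u'v^\top+vu'^\top)+\frac4{mR^2}\Psi_{ss}\,vv^\top.$$

Thus $\|\nabla^2F\|=O(1)$ and $\Delta F=\Psi_{xx}+2\Psi_s+O(\sigma)$. Also $F=O(\sigma^2)$ and $|\nabla F|=O(\sigma)$. The derivatives of $\chi$ therefore contribute to $\nabla^2(\chi F)$ a matrix of rank at most two and norm $O(\sigma)$. It follows that eventually

$$\|\nabla^2G_{u,u'}\|=O(H)\le\eta\kappa/2,\qquad|\Delta G_{u,u'}|\le(1-\eta/2)H.\tag{11}$$

**The background.** Let $y'$ and $y''$ be the first two blocks of $m$ coordinates of $y$. The saddle

$$Q(y)=\tfrac12(1-\eta)\kappa\,\big(|y''|^2-|y'|^2\big)$$

is harmonic, and $\nabla Q(y)=(\mu-1)y$ for $y\in\mathbb R^m$. Let $\psi_0=\chi_MQ$, using the cutoff of Appendix A with outer radius $e^M$. Then (iii) holds. By (4), $\psi_0$ is $((1-\eta)\kappa+C/M,\ Cd/M)$-admissible. Choose $M$ large in terms of $d,H,\kappa,\eta$. Together with (11), this gives (iv).

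Proposition 2 now gives the lower bound $\beta^{2+22p_0}$ for all section attacks. Since $\log(1/\beta)=o(\log n)$, we have $\beta^{22p_0}\to1$. By (10),

$$\liminf\frac{\lambda^*\log n}{H^2}\ge\frac{(1-\eta)^4\,(\sqrt{2/\pi}-\eta)^2}{2(1+\eta)^3\,(1-(1-\eta)\kappa)^2}.$$

As $\eta\to0$, the right side tends to $1/(\pi(1-\kappa)^2)$. ∎
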